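\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator\sech{sech}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Generalized and Infinite Mallows Models:\\ Exact Convergence Rate of the Maximum Likelihood Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotic error probability of the maximum likelihood estimate of the central ranking in the Generalized Mallows model and in its infinite top-$t$ version, for any given dispersion vector. This sharpens Tang's bounds for Mallows' $\phi$ model and answers two questions from his paper. For complete rankings we give an approximation that is uniform in the number of items. For the infinite model we find the limit law of the number of correctly recovered ranks. We also show that no estimator attains the optimal exponent at every dispersion vector when that vector is unknown.
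\end{abstract}

\section{Introduction}
A voter or a search engine usually takes more care over some positions of a ranking than over others, and often reports only the first few. Multistage ranking models describe such data by letting the items be selected one at a time, with a separate noise level at each stage. A basic statistical question is how reliably the underlying order can be recovered from $N$ independent rankings.

The models considered here go back to Mallows \cite{Mallows} and to Fligner and Verducci \cite{FV86,FV88}. There are $n\le\infty$ items, a \emph{central ranking} $\pi_0$, and positive \emph{dispersion parameters} $\vec\theta=(\theta_1,\ldots,\theta_t)$. A list $\pi$ of $t$ distinct items has probability
\begin{equation}\label{eq:model}
\PP_{\vec\theta,\pi_0}(\pi)=\frac1{\Psi(\vec\theta)}\exp\Big(-\sum_{j=1}^t\theta_j\,s_j(\pi\mid\pi_0)\Big),
\end{equation}
where $s_j(\pi\mid\pi_0)$ counts the items that are still available at stage $j$ and that $\pi_0$ prefers to the one selected. Three cases have their own names:
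\begin{itemize}
\item the \emph{Generalized Mallows} (GM) model, where $n<\infty$ and $t=n-1$;
\item \emph{Mallows' $\phi$ model}, which is the GM model with all $\theta_j$ equal to $\theta$;
\item the \emph{Infinite Generalized Mallows} (IGM) model of Meil\u{a} and Bao \cite{MB08,MB10}, where $n=\infty$.
\end{itemize}

For Mallows' $\phi$ model, Tang \cite[Theorem 3.2]{Tang} bounded the probability that the maximum likelihood estimate (MLE) $\widehat\pi_0$ differs from $\pi_0$. His lower bound is a constant multiple of $N^{-1/2}(\cosh\frac\theta2)^{-N}$, and his upper bound is $(n-H_n)\,n!\,(\cosh\frac\theta2)^{-N}$, with $H_n$ the harmonic sum. He asked for an explicit formula for the corresponding exponent $\beta(\vec\theta)$ of the GM model, and for an analog of the theorem for the single parameter IGM model.

Caragiannis, Procaccia and Shah \cite{CPS} had shown, using pairwise majorities, that a sample size of order $\log n$ is necessary and sufficient in Mallows' $\phi$ model. Busa-Fekete et al.\ \cite{BFSZ} extended this order of magnitude to a model whose dispersions are attached to items. Collas and Irurozki \cite{CI} bounded the sample complexity of the Borda count for top-$t$ lists with one dispersion parameter. These results do not identify $\beta(\vec\theta)$. The general theory of discrete parameters \cite{CS} expresses it as a minimum over all $n!-1$ wrong centers, each involving a sum over $n!$ rankings. For the IGM model, Meil\u{a} and Bao \cite{MB08} saw in simulations that the leading ranks are recovered while errors persist among the rarely observed items.

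We answer both of Tang's questions. Let $J_a$ be the first stage at which one of the two items ranked $a$ and $a+1$ by $\pi_0$ is selected. The exponent of the MLE of $\pi_0$ at a given $\vec\theta$ is
\begin{equation}\label{eq:beta}
\beta(\vec\theta)=-\log\max_{1\le a<n}\EE\sech\frac{\theta_{J_a}}2,
\end{equation}
and the recursion \eqref{eq:rec} evaluates it in $O(n^2)$ arithmetic operations. In more detail, we obtain:
\begin{itemize}
\item the exact asymptotics, including the constant, of the probability of an error in the first $k$ ranks, for all $n\le\infty$, $t$ and $\vec\theta$, together with a finite sample bound free of the factor $n!$;
\item an approximation of the error probability in the GM model whose relative error is exponentially small in $N$, uniformly in $n$;
\item the limit law of the number of correct leading ranks in the IGM model;
\item an error bound for the joint MLE of $(\vec\theta,\pi_0)$, and a proof that no estimator attains \eqref{eq:beta} at every $\vec\theta$ without knowing it.
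\end{itemize}

The proofs examine the MLE through exchanges of neighboring items. This is the idea of local Kemeny optimality \cite{DKNS}, applied to the pairwise form of the likelihood in \cite{MPPB,MB08}. The main new step is Proposition \ref{prop:comp}: if each comparison is weighted by the dispersion of the stage that decides it, then among the items below a given one, its immediate successor is the hardest to separate from it.

\section{Mallows Models: Stage-Weighted Comparisons}
This section fixes the notation and defines the quantities that appear in the theorems.

\subsection{Finite and Infinite Mallows Models}
Let $2\le n\le\infty$, and let $1\le t<n$ be finite. The items are labelled $1,2,\ldots$, and a ranking is written as a list such as $(1|3|2)$, best item first. By relabelling we take $\pi_0=(1|2|\ldots)$, and we write $\PP$ and $\EE$ for probability and expectation under \eqref{eq:model}. Put
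\[
q_j:=e^{-\theta_j},\qquad r_j:=e^{-\theta_j/2},\qquad \theta_*:=\min_{j\le t}\theta_j,\qquad q:=e^{-\theta_*}.
\]
For an observed list $\pi$, let $\pi(a)$ be the stage at which item $a$ is selected, with $\pi(a)=\infty$ if it is never selected.

The codes $s_j=s_j(\pi\mid\pi_0)$ are independent, with laws $p_j(s)\propto q_j^s$ on $0\le s\le n-j$. In particular $\PP(s_j\ge i)\le q_j^i\le q^i$. For $0\le m\le t$, let $G_m$ be the event that the first $m$ selected items are $1,\ldots,m$ in some order. This is the splitting event of the regenerative theory in \cite{PT}. Since $G_m=\{s_j\le m-j\text{ for all }j\le m\}$,
\begin{equation}\label{eq:split}
\PP(G_m)\ge(q;q)_m\ge(q;q)_\infty>0,\qquad\text{where }(q;q)_m:=\prod_{i=1}^m(1-q^i).
\end{equation}

Given samples $\pi_1,\ldots,\pi_N$, an MLE of $\pi_0$ is a ranking $\sigma$ of all the items that minimizes
\[
L(\sigma):=\sum_{i=1}^N\sum_{j=1}^t\theta_j\,s_j(\pi_i\mid\sigma).
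\]
A minimizer exists even if $n=\infty$, because $L$ takes finitely many values below any level. The minimizers depend only on the ratios of the $\theta_j$, so in a single parameter model no knowledge of $\theta$ is needed.

Let $K_N$ be the largest $k$ such that every MLE agrees with $\pi_0$ in the first $k$ ranks. Thus ties count as errors, as they do in the lower bound of \cite{Tang}. For finite $n$ we write $\{\widehat\pi_0\ne\pi_0\}$ for $\{K_N<n-1\}$.

\subsection{Stage-Weighted Comparisons}
For items $a\ne b$ define
\[
w_{ab}(\pi):=\begin{cases}\theta_j&\text{if }\pi(a)=j<\pi(b),\\-\theta_j&\text{if }\pi(b)=j<\pi(a),\\0&\text{if }\pi(a)=\pi(b)=\infty,\end{cases}
\qquad W_{ab}:=\sum_{i=1}^Nw_{ab}(\pi_i).
\]
Suppose that $a$ immediately precedes $b$ in $\sigma$, and let $\sigma'$ be obtained by exchanging them. Only the code of the first stage that selects $a$ or $b$ changes, so
\begin{equation}\label{eq:swap}
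L(\sigma')-L(\sigma)=W_{ab}.
\end{equation}

Abbreviate $w_a:=w_{a,a+1}$ and $W_a:=W_{a,a+1}$. With $J_a=\min(\pi(a),\pi(a+1))$ and $\theta_\infty:=0$, set
\begin{equation}\label{eq:rho}
\rho_a:=\EE\sech\frac{\theta_{J_a}}2,\qquad
v_a:=\frac1{\rho_a}\EE\Big[\theta_{J_a}^2\sech\frac{\theta_{J_a}}2\Big],\qquad
\eps_a:=\PP(W_a\le0).
\end{equation}
Given $J_a=j$ and the earlier selections, the odds of $w_a=\theta_j$ against $w_a=-\theta_j$ are $1:q_j$. The conditional mean of $e^{-w_a/2}$ is therefore $2r_j/(1+q_j)=\sech(\theta_j/2)$. Hence $\rho_a=\EE e^{-w_a/2}$, and under the tilted law
\[
\QQ_a(\pi):=\rho_a^{-1}e^{-w_a(\pi)/2}\,\PP(\pi)
\]
the variable $w_a$ is symmetric with variance $v_a$. We use the same symbol for a law and its $N$-fold product.

Conditioning on one stage at a time gives $\rho_a=R_1(a)$, where $R_{t+1}\equiv1$ and
\begin{equation}\label{eq:rec}
R_j(a)=\PP(s_j\le a-2)\,R_{j+1}(a-1)+2r_j\,p_j(a-1)+\PP(s_j\ge a+1)\,R_{j+1}(a)
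\end{equation}
for $1\le a\le n-j$. Here $a$ is the position of the pair among the available items, and terms with coefficient zero are omitted. For example, in the GM model with three items, $\Psi=(1+q_1+q_1^2)(1+q_2)$ and
\begin{equation}\label{eq:three}
\Psi\rho_1=2r_1(1+q_2)+2q_1^2r_2,\qquad\Psi\rho_2=2r_2+2r_1^3(1+q_2).
\end{equation}

The constant in our asymptotics depends on whether $w_a$ lives on a lattice. The values of $w_a$ are $\pm\theta_1,\ldots,\pm\theta_t$, together with $0$ if $t\le n-2$. Their differences generate an additive group $\Gamma$, which does not depend on $a$. Put
\[
\omega_N:=2\quad\text{if $\Gamma$ is dense},\qquad
\omega_N:=h\sum_{x\in N\theta_1+\Gamma,\ x\le0}e^{x/2}\quad\text{if }\Gamma=h\mathbb Z,\ h>0.
\]
Since $2\theta_1\in\Gamma$, the number $\omega_N$ depends at most on the parity of $N$.

\section{Convergence of the MLE}
We state the four theorems first, and prove them in the subsections that follow.

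\subsection{Main Theorems}
The first result covers the GM and IGM models at once, and makes no assumption on the order or size of the dispersions.

\begin{theorem}[Exact convergence rate of $\widehat\pi_0$]\label{thm:rate}
Let $2\le n\le\infty$ and $1\le k<n$.
\begin{enumerate}
\item[(i)] For every $N\ge1$,
\[
\PP(K_N<k)\le\sum_{a=1}^k\Big(\rho_a+\frac N{2\sinh(\theta_*/2)}\Big)\rho_a^{N-1}.
\]
\item[(ii)] There is $c>0$, depending on $n,k,\vec\theta$, such that as $N\to\infty$,
\[
\PP(K_N<k)=\big(1+O(e^{-cN})\big)\sum_{a=1}^k\eps_a\ \sim\ \frac{\omega_N}{\sqrt{2\pi N}}\sum_{a=1}^k\frac{\rho_a^N}{\sqrt{v_a}}.
\]
\item[(iii)] Every estimator of the first $k$ ranks errs with probability at least $\frac12\max_{a\le k}\eps_a$ for some central ranking.
\end{enumerate}
In particular, the exponent of $\PP(\widehat\pi_0\ne\pi_0)$ in the GM model is \eqref{eq:beta}, and it is minimax optimal.
\end{theorem}

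The upper bounds hold for every ranking that cannot be improved by exchanging two neighbors. For finite $n$, insertion sort with the comparisons $W_{ab}$ finds such a ranking in polynomial time.

Part (ii) keeps $n$ fixed. The next result allows any relation between $n$ and $N$, so it describes the whole transition from failure to exact recovery.

\begin{theorem}[Error probability, uniformly in $n$]\label{thm:unif}
Let $0<\theta_-\le\theta_+<\infty$. There are $C,c>0$, depending only on $\theta_\pm$, such that for all $n$ and $N$ and every GM model with $\vec\theta\in[\theta_-,\theta_+]^{n-1}$,
\[
\left|\frac{\PP(\widehat\pi_0\ne\pi_0)}{1-e^{-\Lambda}}-1\right|\le Ce^{-cN},\qquad\text{where }\Lambda:=\sum_{a=1}^{n-1}\eps_a.
\]
\end{theorem}

In the IGM model only finitely many items are observed, so $\pi_0$ is never recovered in full. Theorem \ref{thm:rate} treats a fixed number of ranks, and the following result says how many are correct. For $x\in[0,1]$ let $(X_a)_{a\in\mathbb Z}$ be independent Poisson variables with means $q^{a-x}$, and put
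\[
K^{(x)}:=\inf\Big\{a\in\mathbb Z:X_a\le\max_{b>a}X_b\Big\}-1.
\]

\begin{theorem}[Number of correct ranks]\label{thm:depth}
In the IGM model, let $\alpha:=(1-q)\sum_{j:\,\theta_j=\theta_*}q^{-j}$. Write $\theta_*^{-1}\log(\alpha N)=m_N+x_N$ with $m_N\in\mathbb Z$ and $x_N\in[0,1)$. Then $K^{(x)}$ is almost surely finite, and $K_N-m_N\to K^{(x)}$ in distribution along every sequence $N\to\infty$ with $x_N\to x$. In particular, in the single parameter IGM model,
\[
K_N=\frac1\theta\log\big(N(e^{t\theta}-1)\big)+O_{\PP}(1).
\]
\end{theorem}

Finally, suppose that the ratios of the dispersions are unknown. A \emph{joint MLE} maximizes the likelihood over all centers and all dispersion vectors in $[0,\infty]^t$.

\begin{theorem}[Unknown dispersions]\label{thm:unknown}
Consider the GM model.
\begin{enumerate}
\item[(i)] For every $N\ge1$, the probability that some joint MLE has a wrong center is at most
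\[
n!\,(nN)^{n-1}\Big(\frac{1+e^{-\beta(\vec\theta)}}2\Big)^{N/2}.
\]
\item[(ii)] For each $n\ge3$ there are two parameter values $(\vec\theta,\pi_0)$ such that every sequence of estimators $\widetilde\pi_N$ computed from the samples alone satisfies, at one of them,
\[
\liminf_{N\to\infty}-\frac1N\log\PP_{\vec\theta,\pi_0}(\widetilde\pi_N\ne\pi_0)<\beta(\vec\theta).
\]
\end{enumerate}
\end{theorem}

By (i), the exponent of the joint MLE is at least $(1-e^{-\beta(\vec\theta)})/4$. We have not determined its exact value. We also leave open the analog of Theorem \ref{thm:unif} for dispersions that tend to zero with $n$.

\subsection{Proof of Theorem \ref{thm:rate}}
Define the events
\[
A_a:=\{W_a\le0\},\qquad B_a:=\{W_{ab}\le0\text{ for some }b\ge a+2\},\qquad E_a:=A_a\cup B_a,
\]
with $E_n:=\emptyset$ if $n$ is finite.

\begin{lemma}\label{lem:incl}
If the first wrong rank of some MLE is $a$, then $E_a$ occurs. Moreover,
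\begin{equation}\label{eq:incl}
\Big(\bigcup_{a\le k}A_a\Big)\setminus(A_k\cap E_{k+1})\ \subseteq\ \{K_N<k\}\ \subseteq\ \bigcup_{a\le k}E_a.
\end{equation}
\end{lemma}

\begin{proof}
If the first wrong rank of an MLE is $a$, then item $a$ is immediately preceded in it by some $b>a$. By \eqref{eq:swap} and minimality, $W_{ab}=-W_{ba}\le0$. This proves the first claim and the second inclusion.

Now suppose that $K_N\ge k$ and that $A_a$ occurs for some $a\le k$. Take any MLE. If $a+1$ immediately followed $a$ in it, exchanging them would give an MLE that is wrong at rank $a$. So $a=k$, and the first wrong rank of this MLE is $k+1$. Hence $A_k\cap E_{k+1}$ occurs.
\end{proof}

The next proposition compares an arbitrary pair of items with an adjacent one. Put $u_j(a,b):=\PP(\pi(a)=j<\pi(b))$.

\begin{proposition}\label{prop:comp}
For $b\ge a+2$ and any $j\le\min(a,t)$,
\begin{equation}\label{eq:gap}
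\EE e^{-w_{ab}/2}\le\rho_a-r_j(1-r_j)(1-q_j)\,p_j(a-j)\,\PP(G_{j-1}).
\end{equation}
Furthermore,
\begin{gather}
1-\rho_a=\sum_{j\le t}(1-r_j)^2u_j(a,a+1),\label{eq:rhou}\\
\sum_{b>a}\EE\big[e^{-w_{ab}/2};\,w_{ab}<0\big]\le\kappa_a:=\frac{\PP(\pi(a)\le t)}{2\sinh(\theta_*/2)}.\label{eq:kappa}
\end{gather}
\end{proposition}

\begin{proof}
Let $b>a$. By the definition of $w_{ab}$,
\begin{align}
1-\EE e^{-w_{ab}/2}&=\sum_j\big[(1-r_j)u_j(a,b)-(r_j^{-1}-1)u_j(b,a)\big]\notag\\
&=\sum_j(1-r_j)^2u_j(a,b)+\sum_j(r_j^{-1}-1)\big[q_ju_j(a,b)-u_j(b,a)\big].\label{eq:ident}
\end{align}

The first sum in \eqref{eq:ident} is nondecreasing in $b$. Indeed,
\[
u_j(a,b+1)-u_j(a,b)=\PP\big(\pi(b)<\pi(a)=j<\pi(b+1)\big)-\PP\big(\pi(b+1)<\pi(a)=j<\pi(b)\big).
\]
Exchanging the labels $b$ and $b+1$ maps the second event bijectively onto the first. It multiplies the probability of a list $\pi$ by $e^{\theta_{\pi(b+1)}}>1$, so the difference is nonnegative.

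For the second sum, fix a history $H$ of the first $j-1$ stages that leaves $a$ and $b$ available. Let $d\ge1$ be the difference of their positions among the available items. Given $H$, stage $j$ selects $b$ with $q_j^d$ times the probability that it selects $a$. So $H$ contributes
\[
(q_j-q_j^d)\,\PP(H,\ \pi(a)=j)\ge0
\]
to $q_ju_j(a,b)-u_j(b,a)$. If $b=a+1$ then $d=1$ always, which gives \eqref{eq:rhou}. If $b\ge a+2$ and $j\le a$, then every history in $G_{j-1}$ has $d\ge2$ and $\PP(\pi(a)=j\mid H)=p_j(a-j)$. Keeping only these contributions gives \eqref{eq:gap}.

Finally, for a fixed history, distinct $b>a$ have distinct values of $d$. Thus $\sum_{b>a}u_j(b,a)\le\PP(\pi(a)=j)\,q_j/(1-q_j)$. Multiplying by $r_j^{-1}$ and summing over $j$ gives \eqref{eq:kappa}.
\end{proof}

The usual union bound over $b$ diverges when $n=\infty$, so we use the following substitute.

\begin{lemma}\label{lem:union}
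Let $\QQ$ be any law on lists, and let $S$ be a set of items not containing $a$. Suppose that $\EE_\QQ e^{-w_{ab}/2}\le\gamma$ for all $b\in S$, where $\gamma>0$, and that $\sum_{b\in S}\EE_\QQ[e^{-w_{ab}/2};w_{ab}<0]\le\kappa$. Then
\[
\QQ(W_{ab}\le0\text{ for some }b\in S)\le(\gamma+\kappa N)\gamma^{N-1}.
\]
\end{lemma}

\begin{proof}
If $W_{ab}\le0$, then either no sample contains $a$, or $w_{ab}(\pi_i)<0$ for some $i$. The first event does not depend on $b$. Its probability is at most $\gamma^N$, because $w_{ab}\le0$ on lists without $a$. For the second, independence gives
\[
\QQ\big(W_{ab}\le0,\ w_{ab}(\pi_i)<0\big)\le\EE_\QQ\big[e^{-W_{ab}/2};w_{ab}(\pi_i)<0\big]\le\gamma^{N-1}\EE_\QQ\big[e^{-w_{ab}/2};w_{ab}<0\big].
\]
Sum over $i$ and $b$.
\end{proof}

\noindent\textbf{Upper bound:} Proposition \ref{prop:comp} and Lemma \ref{lem:union} give
\begin{equation}\label{eq:Ea}
\PP(E_a)\le(\rho_a+\kappa_aN)\rho_a^{N-1},
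\end{equation}
and (i) follows from \eqref{eq:incl}. Apply Lemma \ref{lem:union} again to $S=\{b\ge a+2\}$, using \eqref{eq:gap} with $j=1$. This gives $\PP(B_a)=O(e^{-cN}\rho_a^N)$. Writing $\rho:=\max_{a\le k}\rho_a$, we get
\begin{equation}\label{eq:up}
\PP(K_N<k)\le\sum_{a\le k}\eps_a+O(e^{-cN}\rho^N).
\end{equation}

\noindent\textbf{Lower bound:} By \eqref{eq:incl} and Bonferroni's inequality,
\begin{equation}\label{eq:low}
\PP(K_N<k)\ge\sum_{a\le k}\eps_a-\sum_{a<a'\le k}\PP(A_a\cap A_{a'})-\PP(A_k\cap E_{k+1}).
\end{equation}
We show that each subtracted term is $O(e^{-cN}\rho^N)$. Markov's inequality gives
\begin{equation}\label{eq:pair}
\PP(A_a\cap A_{a'})\le\big(\EE e^{-(w_a+w_{a'})/4}\big)^N=(\rho_a\rho_{a'})^{N/2}\Big(\sum_\pi\sqrt{\QQ_a(\pi)\QQ_{a'}(\pi)}\Big)^N.
\end{equation}
The last sum is less than $1$ unless $w_a-w_{a'}$ is constant. Some list beginning with $a$ has $w_{a'}\le0$, and some list beginning with $a+1$ has $w_{a'}\ge0$. So $w_a-w_{a'}$ takes both signs, as required.

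For the last term in \eqref{eq:low} we may assume $k+1<n$. On $A_k$ the density $d\PP/d\QQ_k=\rho_k^Ne^{W_k/2}$ is at most $\rho_k^N$, so
\[
\PP(A_k\cap E_{k+1})\le\rho_k^N\,\QQ_k(E_{k+1}).
\]
Let $b>k+1$, and let $H$ be a history of $j-1$ stages that leaves $k+1$ and $b$ available. For $y\in\{k+1,b\}$,
\[
\QQ_k(H,\ \pi(y)=j)=\rho_k^{-1}\,\PP(H,\ \pi(y)=j)\ \EE\big[e^{-w_k/2}\,\big|\,H,\ \pi(y)=j\big].
\]
If $H$ contains $k$, the conditional expectation is the same for both $y$. Otherwise it equals $r_j^{-1}>1$ for $y=k+1$, while for $y=b$ it is a conditional mean of $\sech(\theta_{J_k}/2)\le1$. In both cases $\QQ_k(H,\pi(b)=j)\le q_j\,\QQ_k(H,\pi(k+1)=j)$.

The identity \eqref{eq:ident} holds for any law. We have just shown that its second sum is nonnegative for $\QQ_k$ and the pair $(k+1,b)$. Therefore
\[
\EE_{\QQ_k}e^{-w_{k+1,b}/2}\le1-(1-r_1)^2\,\QQ_k(\pi(k+1)=1)<1,
\]
uniformly in $b$. In any list at most $t$ items $b$ have $w_{k+1,b}<0$. So Lemma \ref{lem:union} applies with $\kappa=t/\min_jr_j$, and yields $\QQ_k(E_{k+1})=O(e^{-cN})$.

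\medskip
\noindent\textbf{The constant:} By the definition of $\QQ_a$,
\begin{equation}\label{eq:tilt}
\eps_a=\rho_a^N\,\EE_{\QQ_a}\big[e^{W_a/2};\,W_a\le0\big].
\end{equation}
We use the following classical estimate. Let $W$ be a sum of $N$ i.i.d.\ finitely valued variables with mean $0$ and variance $v>0$. If their law is nonlattice, then $\sqrt{2\pi Nv}\,\EE[e^{W/2};W\le0]\to2$ by the theorem of Bahadur and Ranga Rao \cite{BR}. If it has maximal span $h$, the local limit theorem \cite[Chapter VII]{Petrov} shows that the same quantity is $h\sum_xe^{x/2}+o(1)$, the sum being over the points $x\le0$ of the lattice carrying $W$.

Hence $\eps_a\sim\omega_N\rho_a^N/\sqrt{2\pi Nv_a}$. In particular $\sum_{a\le k}\eps_a$ has order $\rho^N/\sqrt N$, and (ii) follows from \eqref{eq:up} and \eqref{eq:low}.

\medskip
\noindent\textbf{Optimality:} Let $a\le k$, and let $\PP'$ be the model whose center is $\pi_0$ with $a$ and $a+1$ exchanged. By \eqref{eq:swap}, its likelihood ratio to $\PP$ is $e^{-W_a}$. The two centers differ in the first $k$ ranks. So the two error probabilities of any estimator add up to at least $\EE\min(1,e^{-W_a})\ge\eps_a$. This proves (iii). \qed

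\subsection{Proof of Theorem \ref{thm:unif}}
In this proof $C$ and $c$ depend only on $\theta_\pm$ and may change from line to line. We first make the preceding estimates uniform, and then apply a Poisson approximation.

\medskip
\noindent\textbf{Uniform estimates:} Since $t=n-1$, the stage $J_a$ is finite, and $\sech(\theta_+/2)\le\rho_a\le\sech(\theta_-/2)$. By \eqref{eq:tilt}, symmetry and Jensen's inequality,
\begin{equation}\label{eq:epsbd}
\rho_a^N\ge\eps_a\ge\tfrac12\rho_a^N\,\EE_{\QQ_a}e^{-|W_a|/2}\ge\tfrac12\rho_a^N\,e^{-\theta_+\sqrt N/2}.
\end{equation}
Take $j=a$ in \eqref{eq:gap}. By \eqref{eq:split} and $p_a(0)\ge1-q$, the term subtracted there is at least $c$. Lemma \ref{lem:union} and \eqref{eq:epsbd} then give
\begin{equation}\label{eq:Bunif}
\PP(B_a)\le Ce^{-cN}\eps_a.
\end{equation}

Next let $a<a'<n$, and put $F_i:=G_{a'-1}\cap\{s_{a'}=i\}$ for $i=0,1$. Then $\QQ_{a'}(F_0)=\QQ_{a'}(F_1)$. On $G_{a'-1}$ the value of $w_a$ is determined before stage $a'$, so $\QQ_a(F_1)=q_{a'}\QQ_a(F_0)$. Also $\QQ_a(F_0)\ge e^{-\theta_+/2}\PP(F_0)\ge c$. The total variation distance $d$ between $\QQ_a$ and $\QQ_{a'}$ thus satisfies $2d\ge(1-q_{a'})\QQ_a(F_0)\ge c$. The last sum in \eqref{eq:pair} is at most $\sqrt{1-d^2}$, so by \eqref{eq:epsbd},
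\begin{equation}\label{eq:Aunif}
\PP(A_a\cap A_{a'})\le Ce^{-cN}(\eps_a+\eps_{a'}).
\end{equation}

\noindent\textbf{Localization:} Let $y_j$ be the number of items smaller than $a$ that are available at stage $j$, so that $y_1=a-1$. At each stage $j\le J_a$ there are three possibilities:
\begin{itemize}
\item $s_j<y_j$, and then $y_{j+1}=y_j-1$;
\item $s_j=y_j$ or $s_j=y_j+1$, and then $J_a=j$ and $w_a=\theta_j$ or $-\theta_j$ respectively;
\item $s_j\ge y_j+2$, and then $y_{j+1}=y_j$. We call such a stage \emph{idle}.
\end{itemize}
If $I$ is the number of idle stages, then $J_a\le a+I$. Given the past on arrival at level $y$, the number $I_y$ of idle stages at that level is at least $m$ with probability at most $q^{(y+2)m}$. So the conditional mean of $q^{-I_y}$ is at most $(1-q^{y+2})/(1-q^{y+1})$. The product over $y$ telescopes, giving $\EE q^{-I}\le1/(1-q)$ and $\PP(J_a>a+\ell)\le q^\ell/(1-q)$ for every $\ell \ge 0$.

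Set $\ell:=N^2$. Let $\widetilde w_a$ be the value of $w_a$ after all codes $s_j$ with $|j-a|>\ell$ are replaced by $0$. Suppose that $s_j<a-j$ for all $j<a-\ell$, which fails with probability at most $q^\ell/(1-q)$. Then both the original and the modified codes give $y_j=a-j$ for all $j\le a-\ell$. If moreover $J_a\le a+\ell$, then $\widetilde w_a=w_a$. Hence the events $\widetilde A_a:=\{\sum_i\widetilde w_a(\pi_i)\le0\}$ satisfy
\begin{equation}\label{eq:loc}
\PP(A_a\,\triangle\,\widetilde A_a)\le\frac{2Nq^{N^2}}{1-q}\le Ce^{-cN}\eps_a.
\end{equation}
Since the codes are independent, $\widetilde A_a$ is independent of the family $(\widetilde A_{a'})_{|a'-a|>2\ell}$.

\medskip
\noindent\textbf{Poisson approximation:} For events with this independence property, the Chen--Stein bound \cite[Theorem 1]{AGG} states that
\[
\Big|\PP\Big(\bigcap_a\widetilde A_a^{\,c}\Big)-e^{-\sum_a\PP(\widetilde A_a)}\Big|\le\sum_{|a-a'|\le2\ell}\PP(\widetilde A_a)\PP(\widetilde A_{a'})+\sum_{0<|a-a'|\le2\ell}\PP(\widetilde A_a\cap\widetilde A_{a'}).
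\]
Apply it to the indices $a\le k$, and put $\Lambda_k:=\sum_{a\le k}\eps_a$. Using \eqref{eq:Aunif}, \eqref{eq:loc} and $\eps_a\le e^{-cN}$, we find for every $k<n$ that
\begin{equation}\label{eq:poi}
\Big|\PP\Big(\bigcup_{a\le k}A_a\Big)-(1-e^{-\Lambda_k})\Big|\le Ce^{-cN}\Lambda_k.
\end{equation}

By \eqref{eq:incl} with $k=n-1$, the event $\{\widehat\pi_0\ne\pi_0\}$ lies between $\bigcup_aA_a$ and $\bigcup_a(A_a\cup B_a)$. If $\Lambda\le N$, the theorem follows from \eqref{eq:Bunif}, \eqref{eq:poi} and $\Lambda\le(N+1)(1-e^{-\Lambda})$. If $\Lambda>N$, use \eqref{eq:poi} with $k$ such that $N<\Lambda_k\le N+1$. Both $\PP(\widehat\pi_0\ne\pi_0)$ and $1-e^{-\Lambda}$ are then within $Ce^{-cN}$ of $1$, and the latter is at least $1-e^{-1}$. \qed

\subsection{Proof of Theorem \ref{thm:depth}}
Here the constants depend on $\vec\theta$, and limits are taken along a sequence with $x_N\to x$. Note that $N\alpha q^{m_N+a}=q^{a-x_N}$. Fix an integer $\ell\ge1$, and call an item \emph{deep} if it exceeds $m_N-\ell$.

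\medskip
\noindent\textbf{Leading items:} Choose $j$ with $\theta_j=\theta_*$. For $a\ge t$ we have $u_j(a,a+1)\ge\PP(G_{j-1})p_j(a-j)\ge cq^a$. By \eqref{eq:rhou}, and after decreasing $c$, it follows that $1-\rho_a\ge cq^a$ for all $a$. The item selected at any stage $i$ is at most $s_i+i$, so $\kappa_a\le Cq^a$. Now \eqref{eq:Ea} gives $\PP(E_a)\le C(1+Nq^a)e^{-cNq^a}$. Consequently, uniformly in $N$,
\begin{equation}\label{eq:shallow}
\sum_{a\le m_N-\ell}\PP(E_a)\le\eta(\ell):=C\sum_{i\ge\ell}q^{-i}e^{-cq^{-i}},
\end{equation}
and $\eta(\ell)\to0$ as $\ell\to\infty$.

\medskip
\noindent\textbf{Deep items:} Stage $j$ can select a deep item only if $s_j>m_N-\ell-t$. These events are independent over $j$. Each has probability $O(1/N)$, and $o(1/N)$ if $\theta_j>\theta_*$. So with probability $1-o(1)$, every sample contains at most one deep item, and any such item is selected at a stage with $\theta_j=\theta_*$. Call this event $\mathcal G$.

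For deep $a$, let $Y_a$ count the samples in which $a$ is the only deep item and is selected at a stage with $\theta_j=\theta_*$. On $\mathcal G$,
\begin{equation}\label{eq:WY}
W_{ab}=\theta_*(Y_a-Y_b)\quad\text{for all deep }a\ne b.
\end{equation}
If no earlier item is deep, stage $j$ selects the deep item $a$ exactly when $s_j=a-j$. One sample therefore contributes to $Y_a$ with probability $(1+o(1))\alpha q^a$, uniformly over deep $a$.

The total $\sum_aY_a$ is binomial, and converges to a Poisson variable with mean $\sum_{a>-\ell}q^{a-x}$. Given the total, the contributing items shifted by $-m_N$ are i.i.d., and their law converges to the one proportional to $q^a$ on $a>-\ell$. Thus $(Y_{m_N+a})_{a>-\ell}$ converges in total variation to $(X_a)_{a>-\ell}$.

\medskip
\noindent\textbf{The first error:} Suppose that $\mathcal G$ occurs and that no $E_a$ with $a\le m_N-\ell$ does. By Lemma \ref{lem:incl}, every MLE begins with $1,\ldots,m_N-\ell$. By \eqref{eq:swap} and \eqref{eq:WY}, it continues in nonincreasing order of $Y_a$, and exchanging two deep neighbors with equal counts gives another MLE. Hence
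\[
K_N+1=\min\Big\{a>m_N-\ell:Y_a\le\max_{b>a}Y_b\Big\}.
\]
Let $K_\ell^{(x)}$ be defined like $K^{(x)}$, with the infimum restricted to $a>-\ell$. By \eqref{eq:shallow}, the total variation distance between $K_N-m_N$ and $K_\ell^{(x)}$ is at most $\eta(\ell)+o(1)$.

Since $\ell$ was arbitrary, \eqref{eq:WY} also gives $\PP(X_a\le\max_{b>a}X_b)=\lim\PP(E_{m_N+a})$ for every $a\in\mathbb Z$. By Fatou's lemma and \eqref{eq:shallow}, $\PP(K^{(x)}\ne K_\ell^{(x)})\le\eta(\ell)$. Each $K_\ell^{(x)}$ is finite, because almost surely $X_a=0$ for all large $a$. Letting $\ell\to\infty$ proves the finiteness and the convergence. The last assertion follows from the compactness of $[0,1]$, since $\alpha=e^{t\theta}-1$ in the single parameter model. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}
\textbf{Upper bound:} For a fixed center $\sigma$, the maximizing value of the $j$th dispersion is unique, by strict concavity of the log-likelihood. It is a function of the integer $\sum_is_j(\pi_i\mid\sigma)$, which takes at most $nN$ values. So every joint MLE belongs to a deterministic family of at most $n!(nN)^{n-1}$ models.

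Let $\PP'$ be a member of this family with center $\sigma\ne\pi_0$. If it is a joint MLE, its likelihood is at least that of $\PP$. By Markov's inequality this has probability at most $\big(\sum_\pi\sqrt{\PP(\pi)\PP'(\pi)}\big)^N$.

Choose $a<b$ such that $\sigma$ prefers $b$ to $a$. Put $g:=(1+e^{-w_{ab}/2})/2$, where $w_{ab}$ is formed with the true dispersions. Proposition \ref{prop:comp} gives $\EE g\le(1+\rho_a)/2$. Under $\PP'$, whenever $a$ and $b$ are both available, $b$ is at least as likely as $a$ to be selected next. Since $1/g=1+\tanh(w_{ab}/4)$, it follows that $\EE'(1/g)\le1$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_\pi\sqrt{\PP(\pi)\PP'(\pi)}\Big)^2\le\EE g\cdot\EE'(1/g)\le\frac{1+e^{-\beta(\vec\theta)}}2.
\]
A union bound over the family proves (i).

\medskip
\noindent\textbf{Lower bound:} Write $D$ for relative entropy. It suffices to find two models with different centers, and one law $\QQ$, such that
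\begin{equation}\label{eq:ball}
D(\QQ\,\|\,\PP_{\vec\theta,\pi_0})<\beta(\vec\theta)\quad\text{for both models}.
\end{equation}
Indeed, one of the two centers satisfies $\QQ(\widetilde\pi_N\ne\pi_0)\ge\frac12$ for infinitely many $N$. Apply the law of large numbers under $\QQ$ to the log-likelihood ratio. For these $N$ it gives
\[
\PP_{\vec\theta,\pi_0}(\widetilde\pi_N\ne\pi_0)\ge\exp\big(-ND(\QQ\,\|\,\PP_{\vec\theta,\pi_0})-o(N)\big).
\]

Let first $n=3$. For large $M$ put $\delta:=e^{-4M}$, and take the models
\[
\vec\theta=(3M,M),\ \pi_0=(1|2|3)\qquad\text{and}\qquad\vec\theta=(4M,4M),\ \pi_0=(1|3|2).
\]
In both, $r_1^3/r_2=\delta$, and \eqref{eq:three} shows that $\rho_2\ge\rho_1$. So $\beta(\vec\theta)=\log\Psi+\theta_2/2-\log2+O(\delta)$. Let $\QQ$ give masses $\delta$, $(1-3\delta)/2$ and $(1+\delta)/2$ to $(2|1|3)$, $(1|2|3)$ and $(1|3|2)$ respectively. Its entropy is $\log2+4M\delta+O(\delta)$, so
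\[
D(\QQ\,\|\,\PP_{\vec\theta,\pi_0})-\beta(\vec\theta)=\theta_1\EE_\QQ s_1+\theta_2\big(\EE_\QQ s_2-\tfrac12\big)-4M\delta+O(\delta).
\]
Relative to the first center, $(\EE_\QQ s_1,\EE_\QQ s_2)=(\delta,(1+\delta)/2)$, and the right side is $-M\delta/2+O(\delta)$. Relative to the second, the means are $(2\delta,(1-3\delta)/2)$, and the right side is $-2M\delta+O(\delta)$. Thus \eqref{eq:ball} holds for large $M$.

For $n>3$, fix such an $M$. Place $n-3$ new items first, in the same order in both centers and under $\QQ$, and give the first $n-3$ stages dispersion $M'$. As $M'\to\infty$, these stages select the new items in order with probability tending to $1$. By \eqref{eq:rho}, $\rho_a\to0$ for $a\le n-3$, while $\rho_{n-2}$ and $\rho_{n-1}$ tend to their three-item values. The two relative entropies also tend to their three-item values. So \eqref{eq:ball} holds for large $M'$. \qed

\section{Single Parameter Models}
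When all dispersions equal $\theta$, the formula of Theorem \ref{thm:rate} has a closed form.

\subsection{Mallows' $\phi$ Model}
Here $\rho_a=\sech(\theta/2)$, $v_a=\theta^2$ and $\Gamma=2\theta\mathbb Z$. Therefore
\[
\PP(\widehat\pi_0\ne\pi_0)\sim\frac{n-1}{1-e^{-\theta}}\sqrt{\frac2{\pi N}}\Big(\cosh\frac\theta2\Big)^{-N}\times\begin{cases}1&\text{for even }N,\\e^{-\theta/2}&\text{for odd }N.\end{cases}
\]
For even $N$ this is $n-1$ times the lower bound in \cite{Tang}. The lattice factor for odd $N$ is absent from that bound.

\subsection{The Single Parameter IGM Model}
If the selected items form the set $S=\{i_1<\cdots<i_t\}$, then $\sum_js_j$ equals $\sum_l(i_l-l)$ plus the number of inversions within the list. Summing over the orderings of $S$ shows that $S$ has probability $(q;q)_t\,q^{\sum_l(i_l-l)}$.

Let $z_k$ be the probability that $S$ contains neither $k$ nor $k+1$. Split according to the number $m$ of elements of $S$ below $k$. The generating functions for partitions in a rectangle and for partitions with at most $t-m$ parts give
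\[
z_k=\sum_{m=0}^{\min(k-1,t)}\frac{(q;q)_{k-1}}{(q;q)_m(q;q)_{k-1-m}}\cdot\frac{(q;q)_t}{(q;q)_{t-m}}\;q^{(t-m)(k+1-m)}.
\]
By \eqref{eq:rho}, $\rho_k=z_k+(1-z_k)\sech(\theta/2)$ and $v_k=\theta^2(1-z_k/\rho_k)$.

Replacing $k$ by an unselected $k+2$ multiplies the probability of $S$ by $q^2$. Hence
\[
z_{k+1}-z_k=(1-q^2)\,\PP(k\in S,\ k+1\notin S,\ k+2\notin S)>0.
\]
So $\rho_k$ increases strictly with $k$, and the last term of the sum in Theorem \ref{thm:rate} dominates. As $\Gamma=\theta\mathbb Z$,
\[
\PP(K_N<k)\sim\frac{\rho_k^N}{(1-e^{-\theta/2})\sqrt{2\pi N(1-z_k/\rho_k)}}.
\]
Together with Theorem \ref{thm:depth}, this is the infinite analog requested in \cite{Tang}.

\section{Conclusion}
In the finite and infinite Generalized Mallows models, the probability that the MLE misplaces one of the first $k$ items is governed by the $k$ stage-weighted comparisons of neighbors in the central ranking. This gives the exponent $\beta(\vec\theta)$, the constant in front of it, and, for complete rankings, an approximation valid for any number of items. In the infinite model the MLE recovers $\theta_*^{-1}\log N+O_\PP(1)$ ranks, with fluctuations described by independent Poisson variables. When the whole dispersion vector must be estimated, some loss in the exponent is unavoidable, and its exact size remains open.

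\end{document}
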